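# A RIGIDITY THEOREM FOR SETS WITH CONVEX DUALITY IMAGE IN THE SOBOLEV SPACE $W_0^{1,p}$, $p\neq2$, WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega$ be a bounded connected open subset of $\mathbb R^n$, $n\ge2$, let $1<p<\infty$, $p\ne2$, and let $J$ be the normalized duality map of $W_0^{1,p}(\Omega)$ with the norm $\|\nabla u\|_p$. Iterative methods for equilibrium problems and $J$-fixed points have been proposed on closed convex sets $C$ for which $JC$ is also convex. We prove that such a set, if it has an interior point, is a ball centred at the origin or the whole space. Convexity of $C$ can be relaxed to weak sequential closedness, and $J$ can be replaced by the $p$-Laplacian. As applications in this space, we determine the weakly closed sunny generalized nonexpansive retracts with nonempty interior, and the continuous convex functions of $\Delta_pu$ that are weakly lower semicontinuous in $u$. We also classify the closed convex sets with nonempty interior in $L_p(0,1)$, $p\neq 2$, whose image under $x\mapsto|x|^{p-2}x$ is convex.

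**Key Words and Phrases:** Duality map, $p$-Laplacian, sunny generalized nonexpansive retract, $J$-fixed point, weak lower semicontinuity, rigidity.

**2020 Mathematics Subject Classification:** 47H09, 46B20, 46E35, 35J92, 49J45.

## 1. Introduction

Let $X$ be a uniformly convex and uniformly smooth real Banach space. Its normalized duality map $J$ is a homeomorphism of $X$ onto $X^*$, so a subset $C$ of $X$ can be convex in two senses. We call $C$ *doubly convex* if both $C$ and $JC$ are closed and convex. Chidume, Nnakwe and Otubo [3] take such a set as the domain of the generalized mixed equilibrium problem
$$
f(Jv,Jy)+\varphi(Jy)-\varphi(Jv)+\langle y-v,Bv\rangle\ge0\quad\forall y\in C. \tag{1.1}
$$
Here $f$ and $\varphi$ are defined on the dual side, while the monotone map $B$ acts on $C$. They seek solutions that are also $J$-fixed points, in the sense of [2], of a family of maps from $C$ to $X^*$.

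In a Hilbert space every closed convex set is doubly convex. The purpose of this framework is to reach other spaces, and [3] names $L_p$, $l_p$ and Sobolev spaces. The example given there is the unit ball of $l_p$. The reach of the method therefore depends on which other constraint sets are doubly convex.

Convexity of $JC$ is unavoidable in methods based on the retractions of Ibaraki and Takahashi [9], as the following theorem shows.

**Theorem 1.1.** (Kohsaka and Takahashi [10]) *A nonempty closed set $C\subset X$ is a sunny generalized nonexpansive retract of $X$ if and only if $JC$ is closed and convex.*

The closest earlier results known to us concern subspaces and cones. By a theorem of Calvert [1], a closed subspace is doubly convex exactly when it is the range of a contractive linear projection. Honda, Takahashi and Yao [8] showed that closed convex cones which are nonexpansive retracts are doubly convex. Sets with interior might be expected to be plentiful, since smooth local diffeomorphisms of Euclidean space map small balls onto convex sets (Polyak [11]). In $l_p^N$, for instance, every point with nonzero coordinates has arbitrarily small doubly convex neighbourhoods.

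We show that the opposite holds in the energy space of the $p$-Laplacian. Let $\Omega\subset\mathbb R^n$, $n\ge2$, be bounded, open and connected, and let $1<p<\infty$, $p\neq2$. Our main result, Theorem 3.8, contains the following statement.

> *In $W_0^{1,p}(\Omega)$ with the norm $\|\nabla u\|_p$, let $C$ be a weakly sequentially closed set with nonempty interior. Then $JC$ is convex if and only if $C$ is a closed ball centred at $0$ or the whole space.*

The proof has four parts. We first show that $0$ is an interior point, so that $JC$ has a continuous Minkowski functional $P$. Next, if $u$ is constant on an open set, then $P$ has a subgradient at $Ju$ whose gradient vanishes there. This uses a convex integration phenomenon for the $p$-Laplace equation found by Colombo and Tione [6]. Flattening a regular function $u$ along thin layers then gives a subgradient which is locally a function of $u$. Finally, a commutator argument in the spirit of Chow's theorem [4] shows that this function is affine. It follows that $P$ is a multiple of the norm.

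## 2. Preliminaries

Throughout, $1<p<\infty$, $p\ne2$, $q=p/(p-1)$, and $\Omega$ is a nonempty bounded connected open subset of $\mathbb R^n$, $n\ge2$. No boundary regularity is assumed. For a scalar or a vector $z$, put $j(z)=|z|^{p-2}z$, with $j(0)=0$. Here $|\cdot|$ denotes Euclidean length; for a set, it denotes Lebesgue measure. Let
$$
E=W_0^{1,p}(\Omega),\qquad \|u\|^p=\int_\Omega|\nabla u|^p .
$$
Define $\Lambda:L_q(\Omega;\mathbb R^n)\to E^*$ and $A:E\to E^*$ by
$$
\langle v,\Lambda\sigma\rangle=\int_\Omega\sigma\cdot\nabla v,\qquad Au=\Lambda j(\nabla u)=-\Delta_pu .
$$
Then $\|\Lambda\|\le1$ and $\|Au\|=\|u\|^{p-1}$. Fields defined on a subset of $\Omega$ are extended by zero.

Fix $r>1$. The duality map with gauge $t^{r-1}$ is
$$
J_ru=\|u\|^{r-p}Au\ \text{ on }E,\qquad J_rx=\|x\|_p^{r-p}j(x)\ \text{ on }L_p(0,1),
$$
with $J_r0=0$. Thus $J_2=J$, and $J_p=-\Delta_p$ on $E$. The map $J_r$ is a homeomorphism onto the dual and is uniformly continuous on bounded sets. Its inverse is the map $J_{r/(r-1)}$ of the dual space (see, e.g., Cioranescu [5]).

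For an open set $U\subset\Omega$, let $\mathcal L(U)$ be the space of Lipschitz functions with compact support in $U$. Such a function is *piecewise affine* if its support is covered by finitely many simplices with disjoint interiors, on each of which it is affine. We use freely that the gradient of a Sobolev function vanishes a.e. on each level set.

**Lemma 2.1.** (Dacorogna [7, Theorems 5.3 and 6.9]) *Let $f:\mathbb R^{2\times2}\to[0,\infty)$ be continuous, and put*
$$
Qf(\xi)=\inf\Big\{\int_{(0,1)^2}f(\xi+\nabla\Phi):\Phi\in W_0^{1,\infty}((0,1)^2;\mathbb R^2)\Big\}.
$$
*Then $Qf$ is continuous and is convex on every line whose direction has rank one.*

**Definition 2.2.** ([2], [3]) Let $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. For $T:C\to E^*$, put $F_J(T)=\{x\in C:Tx=Jx\}$. The map $T$ is *generalized $J$-nonexpansive* if $F_J(T)\ne\emptyset$ and $\phi(J^{-1}Tx,y)\le\phi(x,y)$ for all $x\in C$ and $y\in F_J(T)$.

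**Lemma 2.3.** (Chidume, Nnakwe and Otubo [3, Lemma 3.4]) *If $C\subset E$ is closed, $JC$ is closed and convex, and $T:C\to E^*$ is generalized $J$-nonexpansive, then $JF_J(T)$ is closed and convex.*

**Remark 1.** Let $P$ be sublinear on $E^*$, with $0\le P\le L\|\cdot\|$. By reflexivity its subdifferential is
$$
\partial P(f)=\{V\in E:\ \langle V,\cdot\rangle\le P,\ \langle V,f\rangle=P(f)\}.
$$
We need three standard facts.

(a) Elements of $\partial P(f)$ have norm at most $L$, and $\partial P(tf)=\partial P(f)$ for $t>0$. If $f_k\to f$, $V_k\in\partial P(f_k)$ and $V_k\rightharpoonup V$, then $V\in\partial P(f)$.

(b) If $P(f)\le P(f+g)$ for all $g$ in a subspace $Z$, then some $V\in\partial P(f)$ annihilates $Z$. This follows from the Hahn–Banach theorem.

(c) If $s\mapsto f_s$ is $C^1$, then $s\mapsto P(f_s)$ is locally Lipschitz. Wherever it is differentiable, its derivative equals $\langle V,\dot f_s\rangle$ for every $V\in\partial P(f_s)$. Indeed, $t\mapsto P(f_t)-\langle V,f_t\rangle$ has a minimum at $t=s$.

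## 3. Main Results

We begin by locating the origin.

**Lemma 3.1.** *Let $C\subset L_p(0,1)$ be weakly sequentially closed, let $D=J_rC$ be convex, and let the constant function $1$ be an interior point of $C$. Then $D$ contains a negative constant function.*

*Proof.* The set $D$ is closed and convex, hence weakly closed, and $1$ is interior to it. Put $c_0(t)=|j(t)-1|^q$. For even $i$, let $c_{i+1}$ be the convex envelope of $c_i$ in the variable $t$. For odd $i$, let it be the convex envelope in the variable $j(t)$. These functions are continuous. Since $|t|^p=|j(t)|^q$ is convex in both variables,
$$
\max\{0,\,2^{1-q}|t|^p-1\}\le c_i(t)\le c_0(t). \tag{3.1}
$$
They decrease to a function $c_\infty$ which is convex, and hence locally Lipschitz, in both variables. If $p>2$, its derivative at $0$ with respect to $t$ is therefore zero. If $p<2$, its derivative at $0$ with respect to $j(t)$ is zero. In either case $0$ is a minimum point, so $c_\infty(0)=c_\infty(1)=0$.

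Choose $\rho\in(0,1)$, different from every $c_i(0)$, such that $\{y:\|y-1\|_q^q<\rho\}\subset D$. Let $k\ge1$ be the first index with $c_k(0)<\rho$. Let $O_i$ be the set of step functions $x$ with $\int_0^1c_i(x)<\rho$. Consider the following statements.

$(\mathrm a_i)$ There is $K\ge1$ such that every $x\in O_i$ satisfies $\lambda x\in C$ for some $\lambda\in[1/K,K]$.

$(\mathrm b_i)$ There is $K\ge1$ such that every $x\in O_i$ satisfies $\lambda j(x)\in D$ for some $\lambda\in[1/K,K]$.

Statement $(\mathrm b_0)$ holds. For $i<k$, the set $O_i$ is bounded by (3.1). It is also bounded away from zero, because $x\mapsto\int c_i(x)$ is continuous on $L_p$ and $c_i(0)>\rho$. Since $J_r(\lambda x)=\lambda^{r-1}\|x\|_p^{r-p}j(x)$, the two statements are equivalent for $i<k$.

Let $i$ be even and $x\in O_{i+1}$. On each interval of constancy, write the value $t$ of $x$ as $\theta t_1+(1-\theta)t_2$, with $\theta c_i(t_1)+(1-\theta)c_i(t_2)$ sufficiently close to $c_{i+1}(t)$. Rapid oscillation between $t_1$ and $t_2$, in these proportions, gives a sequence in $O_i$ converging weakly to $x$. Thus $(\mathrm a_i)$ implies $(\mathrm a_{i+1})$. For odd $i$, the same construction applied to $j(x)$ shows that $(\mathrm b_i)$ implies $(\mathrm b_{i+1})$.

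Consequently $(\mathrm a_k)$ or $(\mathrm b_k)$ holds. As $O_k$ contains all sufficiently small negative constants, the conclusion follows. $\square$

**Lemma 3.2.** *Let $C$ be a weakly sequentially closed subset of $E$, or of $L_p(0,1)$, with nonempty interior. If $D=J_rC$ is convex, then $0$ is interior to both $C$ and $D$.*

*Proof.* After dilating $C$, we may take an interior point $u$ with $\|u\|=1$. In the case of $E$, put
$$
F(c)=\int_{\{u\le c\}}|\nabla u|^p.
$$
This function is continuous, so $F(u)$ is uniformly distributed on $(0,1)$ under the probability measure $|\nabla u|^pdx$. For a step function $x$, the field $x(F(u))\nabla u$ is the gradient of $g(u)$, where $g$ is piecewise linear and $g(0)=0$. By density, the formulas
$$
\nabla(Tx)=x(F(u))\nabla u,\qquad T'y=\Lambda\big(y(F(u))\,j(\nabla u)\big) \tag{3.2}
$$
define a linear isometry $T:L_p(0,1)\to E$ and a bounded linear map $T':L_q(0,1)\to E^*$. In the case of $L_p(0,1)$, use instead $F(t)=\int_0^t|u|^p$, $Tx=(x\circ F)u$ and $T'y=(y\circ F)j(u)$.

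In both cases $T1=u$ and $J_rT=T'J_r$. Hence $J_r(T^{-1}C)=(T')^{-1}D$ is convex, and Lemma 3.1 applies to $T^{-1}C$. It gives $-\varepsilon J_ru\in D$ for some $\varepsilon>0$. Since $J_ru$ is interior to the convex set $D$, so is $0$. The assertion for $C$ follows by continuity of $J_r$. $\square$

The next two lemmas supply the oscillating functions we need.

**Lemma 3.3.** *There is $b_0=b_0(n,p)$ with the following property. Let $U\subset\Omega$ be open, $\varepsilon>0$, and $\sigma\in L_\infty(U;\mathbb R^n)$ with $|\sigma|\le\varepsilon$. Then there are piecewise affine $h_k\in\mathcal L(U)$, tending uniformly to zero, such that*
$$
|j(\nabla h_k)|\le b_0\varepsilon,\qquad |\operatorname{supp}h_k|\le\|\sigma\|_1/\varepsilon,\qquad j(\nabla h_k)\rightharpoonup\sigma\ \text{ in }L_q .
$$

*Proof.* Let $w$ be a $1$-periodic sawtooth with slope $2$ on one third of a period and slope $-1$ elsewhere. Let $\zeta\ge0$ be a nonzero smooth function compactly supported in the open ball of radius $1/2$ about $0$. Then
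$$
\int j\Big(\nabla\frac{\zeta(x)w(kx_1)}k\Big)\longrightarrow\frac{2^{p-1}-2}{3}\Big(\int\zeta^{p-1}\Big)e_1\ne0 .
$$
Approximation, rotation and multiplication by a constant give a piecewise affine $b$, supported in this ball, with $\int j(\nabla b)=e_1$. Put $b_0=\|j(\nabla b)\|_\infty$.

Consider the cubes $Q\subset U$ of a grid of mesh $1/k$, with centres $x_Q$. Write $\int_Q\sigma=\varepsilon\ell^nRe_1$, where $R$ is orthogonal and $0\le\ell\le1/k$. On $Q$ put
$$
h_k(x)=\varepsilon^{1/(p-1)}\,\ell\,b\big(R^{-1}(x-x_Q)/\ell\big),
$$
with $h_k=0$ if $\ell=0$, and put $h_k=0$ outside these cubes. Uniform convergence and the two inequalities are immediate. The fields $j(\nabla h_k)-\sigma$ are uniformly bounded and have mean zero on each $Q$. The measure of the part of $U$ outside the cubes tends to zero. Hence these fields converge weakly to zero. $\square$

The phenomenon in the following lemma underlies the construction of irregular solutions of $\Delta_pu=0$ by Colombo and Tione [6], who use laminates of diagonal matrices. We derive the form needed here by a homogeneity argument.

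**Lemma 3.4.** *For every $\delta>0$ there is $M=M(\delta,p,\Omega)\ge1$ with the following property. Let $U\subset\Omega$ be open, $\varepsilon>0$, and let $h\in\mathcal L(U)$ be piecewise affine with $|j(\nabla h)|\le\varepsilon$. Then there are $h_k\in\mathcal L(U)$ and $\rho_k\in L_\infty(U;\mathbb R^n)$ such that*
$$
h_k\rightharpoonup h\ \text{ in }E,\qquad\|Ah_k-\Lambda\rho_k\|\to0,
$$
$$
|j(\nabla h_k)|\le M\varepsilon,\qquad|\rho_k|\le M\varepsilon,\qquad\|\rho_k\|_1\le\delta\varepsilon .
$$

*Proof.* **Step 1. A planar construction.** For a $2\times2$ matrix with rows $z,w$, put $f(z,w)=|j(z)-(w_2,-w_1)|$. Let $\Gamma(x,s)=Qf(xe_1,se_2)$. By Lemma 2.1, $\Gamma$ is continuous and convex in each variable. The definition gives
$$
0\le\Gamma(x,s)\le|j(x)-s|,\qquad\Gamma(tx,j(t)s)=|t|^{p-1}\Gamma(x,s)\quad(t\ne0).
$$
Put $\ell=\Gamma(0,1)=\Gamma(0,-1)$. By homogeneity and continuity, $\Gamma(x,s)/|s|\to\ell$ as $s\to\pm\infty$. The convex function $\Gamma(x,\cdot)$ is therefore $\ell$-Lipschitz. It vanishes at $j(x)$, so
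$$
\Gamma(x,s)\le\ell\,|j(x)-s| .
$$
If $d$ is a subgradient of $\Gamma(\cdot,1)$ at $0$, then
$$
\ell+dx\le\Gamma(x,1)\le\ell-\ell j(x)\qquad(|x|\le1).
$$
The odd function $dx+\ell j(x)$ is thus nonpositive on $[-1,1]$, and hence zero. Since $p\ne2$, we get $\ell=0$. In particular $\Gamma(1,0)=0$.

Put $\delta'=\delta/(3|\Omega|)$. We obtain Lipschitz functions $\varphi,\psi$, vanishing on the boundary of the unit square, with $\int f(e_1+\nabla\varphi,\nabla\psi)\le\delta'$. Extend them periodically and regard them as functions on $\mathbb R^n$ depending only on $x_1,x_2$. The field
$$
\tau=(\partial_2\psi,-\partial_1\psi,0,\dots,0)
$$
is bounded, divergence free and of mean zero. The mean of $|j(e_1+\nabla\varphi)-\tau|$ is at most $\delta'$. Set $M=(2+\|\nabla\varphi\|_\infty)^{p-1}+\|\tau\|_\infty$.

**Step 2. Insertion into $h$.** On each open simplex $S$ where $\nabla h\ne0$, write $\nabla h=aRe_1$, with $a>0$ and $R$ orthogonal. Choose $\zeta\in C_c^\infty(S)$ with $0\le\zeta\le1$ and $|S\setminus\{\zeta=1\}|\le\delta'|S|/M$. On $S$ put
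$$
h_k=h+\frac ak\,\zeta\,\varphi(kR^{-1}x),\qquad\tau_k=a^{p-1}\zeta\,R\tau(kR^{-1}x).
$$
Elsewhere put $h_k=h$ and $\tau_k=0$. Define $\rho_k=j(\nabla h_k)-\tau_k$.

Then $h_k\rightharpoonup h$, and both pointwise bounds hold for large $k$. Treating $\{\zeta=1\}$ and its complement separately gives $\limsup\int_S|\rho_k|\le2\delta'\varepsilon|S|$. Hence $\|\rho_k\|_1\le\delta\varepsilon$ for large $k$.

Finally, $\operatorname{div}\tau_k=a^{p-1}\nabla\zeta\cdot R\tau(kR^{-1}x)$ on $S$, and this tends weakly to zero in $L_q$. The embedding $L_q(\Omega)\to E^*$ is compact by Rellich's theorem. Thus $Ah_k-\Lambda\rho_k=\Lambda\tau_k\to0$ in norm. We discard finitely many terms to finish the proof. $\square$

**In the next three lemmas, $C\subset E$ is weakly sequentially closed with nonempty interior, and $D=J_rC$ is convex.** Let $P$ be the Minkowski functional of $D$. By Lemma 3.2, $0\le P\le L\|\cdot\|$ for some $L>0$, and $D=\{P\le1\}$. Since $\{P\circ J_r\le t^{r-1}\}=tC$ for $t>0$, the function $P\circ J_r$ is weakly sequentially lower semicontinuous. Put
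$$
G(v)=P(Av).
$$
For $v\ne0$ we have $G(v)=\|v\|^{p-r}P(J_rv)$. Hence there is $L'=L'(L,p,r)$ such that
$$
G(v)\le\liminf_k G(v_k)+L'\lambda \tag{3.3}
$$
whenever $v_k\rightharpoonup v$ and all the numbers $\|v_k\|^p,\|v\|^p$ lie in a subinterval of $[1,3]$ of length $\lambda$.

**Lemma 3.5.** *Let $u\in E$ satisfy $\nabla u=0$ a.e. on an open set $U\subset\Omega$. Then some $V\in\partial P(Au)$ satisfies $\nabla V=0$ a.e. on $U$.*

*Proof.* By Remark 1(b), it suffices to prove $P(Au)\le P(Au+\Lambda\tau)$ for all $\tau\in L_q(U;\mathbb R^n)$. This is clear for $u=0$, so we may assume $\|u\|=1$. Suppose that
$$
2\gamma:=P(Au)-P(Au+\Lambda\tau)>0 .
$$
By density we may take $\tau$ bounded, and then by convexity we may take $|\tau|\le1$.

**Step 1. Passage to a nearby point.** For $h\in\mathcal L(U)$ we have
$$
A(u+h)=Au+Ah,\qquad\|u+h\|^p=1+\|h\|^p .
$$
Define $\kappa(h)=|\operatorname{supp}h|+\|h\|^p$. This quantity is additive over disjoint supports, and $\|Ah\|\le\kappa(h)^{1/q}$. Choose $\kappa_0\in(0,1]$ with $3L\kappa_0^{1/q}\le\gamma$. Then choose $K$ so that $Kt-Lt^{1/q}>1$ for all $t\ge\kappa_0$. The functional
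$$
H(h)=G(u+h)-G(u)-K\kappa(h)\le L\kappa(h)^{1/q}-K\kappa(h)
$$
is bounded above on $\mathcal L(U)$, and $H(0)=0$.

Given $\eta\in(0,1)$, choose $h_0$ with $H(h_0)\ge\sup H-\eta$. Necessarily $\kappa(h_0)<\kappa_0$. Put
$$
v=u+h_0,\qquad f=Av,\qquad U'=U\setminus\operatorname{supp}h_0,\qquad\tau'=\tau1_{U'} .
$$
Both $\|f-Au\|$ and $\|\tau-\tau'\|_q$ are at most $\kappa_0^{1/q}$. Therefore $P(f+\Lambda\tau')\le P(f)-\gamma$, and convexity gives
$$
P(f-\varepsilon\Lambda\tau')\ge P(f)+\gamma\varepsilon\qquad(\varepsilon>0). \tag{3.4}
$$
On the other hand, the choice of $h_0$ gives
$$
P(f+Ah)=G(v+h)\le P(f)+\eta+K\kappa(h)\qquad(h\in\mathcal L(U')). \tag{3.5}
$$

**Step 2. An $L_1$ estimate.** Let $\sigma\in L_\infty(U';\mathbb R^n)$ with $|\sigma|\le1$. Lemma 3.3, with $\varepsilon=1$, gives $h_k\in\mathcal L(U')$ with $Ah_k\rightharpoonup\Lambda\sigma$ and $\kappa(h_k)\le(1+b_0^q)\|\sigma\|_1$. Since $P$ is weakly lower semicontinuous, (3.5) yields
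$$
P(f+\Lambda\sigma)\le P(f)+\eta+K'\|\sigma\|_1,\qquad K'=K(1+b_0^q). \tag{3.6}
$$

**Step 3. Improvement of the estimate.** Fix $\delta>0$, and let $M$ be given by Lemma 3.4. Take $\varepsilon>0$ so small that
$$
Mb_0\varepsilon\le1,\qquad\lambda:=|\Omega|(Mb_0\varepsilon)^q\le1 .
$$
Let $h\in\mathcal L(U')$ be piecewise affine with $|j(\nabla h)|\le b_0\varepsilon$. Let $h_k,\rho_k$ be given by Lemma 3.4, with $b_0\varepsilon$ in place of $\varepsilon$. By (3.6),
$$
G(v+h_k)=P(f+\Lambda\rho_k)+o(1)\le P(f)+\eta+K'b_0\delta\varepsilon+o(1).
$$
The numbers $\|v+h_k\|^p$ and $\|v+h\|^p$ lie in $[\|v\|^p,\|v\|^p+\lambda]\subset[1,3]$. Thus (3.3) gives
$$
P(f+Ah)\le P(f)+\eta+K'b_0\delta\varepsilon+L'\lambda .
$$
By Lemma 3.3, $-\varepsilon\Lambda\tau'$ is a weak limit of elements $Ah$ of this kind. The same bound therefore holds for $P(f-\varepsilon\Lambda\tau')$. Comparing with (3.4), we obtain
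$$
\gamma\varepsilon\le\eta+K'b_0\delta\varepsilon+L'|\Omega|(Mb_0\varepsilon)^q .
$$
The constants $\gamma,K',b_0,L'$ are independent of $\eta,\varepsilon,\delta$, and $M$ is independent of $\eta,\varepsilon$. Let $\eta\to0$, divide by $\varepsilon$, let $\varepsilon\to0$, and finally let $\delta\to0$. This gives $\gamma\le0$, a contradiction. $\square$

**Lemma 3.6.** *For every $v\in\mathcal L(\Omega)$ there is $V\in\partial P(Av)$ such that*

(a) *$\nabla V=0$ a.e. on $\{v=0\}$;*

(b) *$\nabla V(x)\in\mathbb R\,\nabla v(x)$ for a.e. $x$ in the open set where $v$ is smooth and $\nabla v\ne0$.*

*Proof.* The image $\mu$ of the measure $|\nabla v|^pdx$ under $v$ is finite and has no atoms. Choose open sets $O_k\subset\mathbb R$ containing $\mathbb Q$, with $\mu(O_k)\to0$. Put
$$
U_k=v^{-1}(O_k),\qquad v_k(x)=v(x)-\int_0^{v(x)}1_{O_k}(t)\,dt .
$$
Summing the chain rule over the component intervals of $O_k$ gives $\nabla v_k=1_{\Omega\setminus U_k}\nabla v$. Hence $v_k\to v$ in $E$. By Lemma 3.5 there is $V_k\in\partial P(Av_k)$ with $\nabla V_k=0$ a.e. on the open set $U_k$. As $0\in O_k$, the function $V_k$ satisfies (a).

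Near a point of the set in (b), take smooth coordinates $(y,c)$, with $c=v$, ranging over a box $Y\times I$. Since $V_k\in W^{1,p}(Y\times I)$, the map $c\mapsto V_k(\cdot,c)$ has a continuous representative with values in $L_p(Y)$. Its values are constant functions for $c\in O_k\cap I$, and hence, by density, for all $c\in I$. Thus $V_k$ satisfies (b).

Conditions (a) and (b) define a closed linear subspace of $E$. By Remark 1(a), the weak limit of a subsequence of $\{V_k\}$ has all the required properties. $\square$

**Lemma 3.7.** *Let $u\in\mathcal L(\Omega)$ be affine and nonconstant on a connected open set $S\subset\Omega$. Let $V\in\partial P(Au)$ be as in Lemma 3.6. Then $\nabla V=\lambda\nabla u$ a.e. on $S$ for some constant $\lambda$.*

*Proof.* The assertion is local. After a rigid change of coordinates and multiplication of $u$ by a positive number, we may assume that $\nabla u=e_n$ on an open cube $B=Y\times I\subset S$, where $Y\subset\mathbb R^{n-1}$. Write $x=(y,x_n)$. By Lemma 3.6(b), $V=g(x_n)$ on $B$. We must show that $g'$ is constant.

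**Step 1. The variation of $G$ along a path.** Let $w,h\in C_c^\infty(B)$ with $|\nabla w|\le1/2$. The map $(y,x_n)\mapsto(y,x_n+w(y,x_n))$ is a diffeomorphism of $B$. Write its inverse as $(y,c)\mapsto(y,X(y,c))$, and define
$$
\Theta(w,h)(c)=\int_Y\frac{j(e_n+\nabla w)\cdot\nabla h}{1+\partial_nw}\big(y,X(y,c)\big)\,dy .
$$
Let $w_s$ be a smooth path of such functions in a finite dimensional subspace of $C_c^\infty(B)$. Then $s\mapsto A(u+w_s)$ is $C^1$. Lemma 3.6 provides $V_s\in\partial P(A(u+w_s))$ of the form $V_s=g_s(x_n+w_s)$ on $B$. The norms $\|g_s'\|_{L_1(I)}$ are bounded in terms of $L,p,B$ alone, because $\|V_s\|\le L$.

The matrix $Dj(z)$ is symmetric and satisfies $Dj(z)z=(p-1)j(z)$. Remark 1(c) and the change of variables above give, wherever the derivative exists,
$$
\frac d{ds}G(u+w_s)=(p-1)\int_Ig_s'(c)\,\Theta(w_s,\dot w_s)(c)\,dc=O\big(\|\Theta(w_s,\dot w_s)\|_\infty\big). \tag{3.7}
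$$

For $w,h$ in a fixed finite dimensional space and $w$ small, we have
$$
X=c-w(y,c)+O(\|w\|^2),\qquad j(e_n+\nabla w)=e_n+\nabla w+(p-2)(\partial_nw)e_n+O(\|w\|^2).
$$
Consequently, uniformly in $c$,
$$
\begin{aligned}
\Theta(w,h)(c)=\int_Y\big[\partial_nh&+(p-2)\,\partial_nw\,\partial_nh+\nabla_yw\cdot\nabla_yh\\
&-w\,\partial_n^2h\big](y,c)\,dy+O(\|w\|^2\|h\|).
\end{aligned}\tag{3.8}
$$
Moreover, $\Theta(w^1+w^2,h^1+h^2)=\Theta(w^1,h^1)+\Theta(w^2,h^2)$ if $w^i,h^i$ are supported in $Y_i\times I$ with $Y_1\cap Y_2=\emptyset$.

**Step 2. A loop.** Choose $\chi,\omega\in C_c^\infty(Y)$ with disjoint supports and
$$
\int\chi=0,\qquad\int\chi^2=1,\qquad\int\omega=1 .
$$
Put $\nu=\int|\nabla\chi|^2$. Let $\alpha\in C_c^\infty(I)$ be nonzero and even about a point $c_0$. Let $\beta(c)=\ell(c-c_0)\alpha(c)$, where $\ell>0$ is chosen so that $\alpha$ and $\beta$ have equal length for the inner product
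$$
[a,b]=\int_I\big((p-1)a'b'+\nu ab\big).
$$
By parity, $[\alpha,\beta]=0$. Using primes for derivatives in $c$ and dots for derivatives in $s$, define
$$
a_s=\alpha\cos s+\beta\sin s,\qquad\theta_s=(p-2)a_s'\dot a_s'+\nu a_s\dot a_s-a_s\dot a_s'' .
$$
Integration by parts gives $\int_I\theta_s=[a_s,\dot a_s]=0$. Hence $\theta_s=z_s'$ for a function $z_s\in C_c^\infty(I)$ which is a trigonometric polynomial in $s$. The first two terms of $\theta_s$ integrate to zero over a period, so
$$
\int_0^{2\pi}\theta_s\,ds=-\pi(\alpha\beta''-\beta\alpha'')=-\pi\ell(\alpha^2)',\qquad\int_0^{2\pi}z_s\,ds=-\pi\ell\alpha^2 . \tag{3.9}
$$

**Step 3. Repetition of the loop.** For small $\delta>0$ and an integer $N\ge1$, put $t=(\delta/N)^{1/2}$ and
$$
w_s(y,c)=t\,\chi(y)a_s(c)-t^2\omega(y)\int_0^sz_\xi(c)\,d\xi,\qquad|s|\le2\pi N .
$$
Both summands lie in a finite dimensional space independent of $s,N,\delta$. The first is $O(t)$. The second is $O(\delta)$, and its derivative in $s$ is $O(t^2)$. Applying (3.8) to each summand separately, we find
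$$
\Theta(w_s,\dot w_s)=\big(t^2\theta_s+O(t^3)\big)+\big(-t^2z_s'+O(\delta t^2)\big)=O(t^3+\delta t^2).
$$
Integrate (3.7) from $0$ to $\pm2\pi N$ and use (3.9). With $h=\pi\ell\,\omega(y)\alpha^2(x_n)$, this gives
$$
G(u+t\chi\alpha\pm\delta h)-G(u+t\chi\alpha)=O(\delta t+\delta^2).
$$
Letting $N\to\infty$, we obtain $G(u\pm\delta h)-G(u)=O(\delta^2)$. Thus $s\mapsto G(u+sh)$ has derivative zero at $s=0$. Remark 1(c), applied to the given $V$, yields
$$
\int_Ig'(c)\,(\alpha^2)'(c)\,dc=0 .
$$
Let $\alpha$ run through the translates of a fixed even function $\alpha_0$ with small support and $\int\alpha_0^2=1$. It follows that $g'*\alpha_0^2$ is constant on its interval of definition. Shrinking the support of $\alpha_0$ shows that $g'$ is constant. $\square$

We can now prove the main theorem.

**Theorem 3.8.** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be bounded, open and connected. Let $1<p<\infty$, $p\ne2$, and $r>1$. Give $E=W_0^{1,p}(\Omega)$ the norm $\|\nabla u\|_p$. For a set $C\subset E$ with nonempty interior, the following are equivalent.*

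(i) *$C$ and $J_rC$ are both closed and convex.*

(ii) *$C$ is weakly sequentially closed and $J_rC$ is convex.*

(iii) *$C=E$, or $C=\{u:\|u\|\le R\}$ for some $R>0$.*

*In particular, this holds for the normalized duality map $(r=2)$ and for $-\Delta_p$ $(r=p)$.*

*Proof.* The map $J_r$ is bijective and $\|J_ru\|=\|u\|^{r-1}$, so (iii) implies (i). Closed convex sets are weakly closed, so (i) implies (ii). Assume (ii), and let $P$ be the Minkowski functional of $J_rC$.

**Step 1. A dense class of functions.** Let $u_0\in C_c^\infty(\Omega)$, and choose a nonempty compact connected set $K\subset\Omega$ containing its support. Take a standard periodic triangulation of $\mathbb R^n$ with small mesh. Call a vertex *active* if it belongs to a simplex meeting $K$, and call an $n$-simplex *active* if it has an active vertex. Any two active vertices are joined by an edge path through active vertices. For sufficiently small mesh, all active simplices lie in $\Omega$.

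Interpolate $u_0$ linearly. Then perturb the values at the active vertices slightly, so that they are distinct and nonzero, keeping the value zero at all other vertices. The functions obtained in this way form a dense set $\mathcal P\subset E$.

**Step 2. For $u\in\mathcal P$, the set $\partial P(Au)$ contains a multiple of $u$.** Take $V$ from Lemma 3.6. The function $u$ is nonconstant on each active simplex $S$. By Lemma 3.7 there is $\lambda_S$ such that $V-\lambda_Su$ is constant on $S$.

Suppose that $S$ and $S'$ share an $(n-1)$-dimensional face containing an active vertex. The two traces of $V$ on this face agree, so $(\lambda_S-\lambda_{S'})u$ is constant on it. Since $n\ge2$, the face has a second vertex, where $u$ takes a different value. Hence $\lambda_S=\lambda_{S'}$.

The simplices containing a given vertex are connected through faces containing that vertex, and adjacent vertices belong to a common simplex. Thus all the $\lambda_S$ have one value $\lambda$. Outside the active simplices $u=0$, and $\nabla V=0$ a.e. there by Lemma 3.6(a). Therefore $\nabla V=\lambda\nabla u$ a.e. in $\Omega$, and $V=\lambda u$.

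**Step 3. $P$ is a multiple of the norm.** Normalize the function in Step 2 so that $\|u\|=1$. The identity $\langle V,Au\rangle=P(Au)$ then gives
$$
P(Au)\,u\in\partial P(Au).
$$
By density and Remark 1(a), this holds for every unit vector $u$. If $f\ne0$, the unit vector $u$ with $Au=f/\|f\|$ is the derivative of the dual norm at $f$. Along any segment $f_s$ avoiding zero, Remark 1(c) therefore gives
$$
\frac d{ds}P(f_s)=\frac{P(f_s)}{\|f_s\|}\,\frac d{ds}\|f_s\|\quad\text{a.e.}
$$
The Lipschitz function $P(f_s)/\|f_s\|$ is consequently constant. Since $E^*\setminus\{0\}$ is polygonally connected, $P=c\|\cdot\|$ for some $c\ge0$. If $c=0$, then $C=E$. Otherwise $C$ is the closed ball about $0$ of radius $c^{-1/(r-1)}$. $\square$

## 4. Examples

The following examples show the role of several hypotheses in Theorem 3.8.

(a) *Nonempty interior.* For a unit vector $u\in E$, take $T,T'$ from (3.2). Then $T(L_p(0,1))$ is a closed infinite dimensional subspace containing $u$. Its image under $J_r$ is the subspace $T'(L_q(0,1))$. Similarly, $T(\{x:x\ge0\})$ is a pointed closed convex cone with convex image.

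(b) *Weak closedness.* For any closed convex set $D\subset E^*$ with nonempty interior, $J_r^{-1}D$ is norm closed and has nonempty interior. Thus norm closedness does not suffice in (ii).

(c) *Connectedness.* Suppose that $\Omega$ has two components $\Omega_1,\Omega_2$. Then $E$ is an $l_p$-sum of two spaces, on which $J_p$ acts separately. The cylinder $\{u:\int_{\Omega_1}|\nabla u|^p\le1\}$ and its image under $J_p$ are both closed and convex.

(d) *The exponent.* If $p=r=2$, the duality map is linear and every closed convex set has convex image.

## 5. Applications

In the first three results, $\Omega$, $p$, $r$ and $E$ are as in Theorem 3.8.

**Theorem 5.1.** *Let $F\subset E$ be weakly sequentially closed with nonempty interior. Suppose that one of the following holds:*

(a) *$F$ is a sunny generalized nonexpansive retract of $E$;*

(b) *$F=F_J(T)$ for a generalized $J$-nonexpansive map $T:C\to E^*$, where $C$ is closed and $JC$ is convex.*

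*Then $F$ is a closed ball centred at $0$, or $F=E$.*

*Proof.* By Theorem 1.1 or Lemma 2.3, $JF$ is convex. Apply Theorem 3.8 with $r=2$. $\square$

**Theorem 5.2.** *Let $\Psi:E^*\to\mathbb R$ be continuous with convex sublevel sets. Then $\Psi\circ J_r$ is weakly sequentially lower semicontinuous if and only if $\Psi(f)$ is a nondecreasing function of $\|f\|$.*

*Proof.* Sufficiency follows from weak lower semicontinuity of the norm. For necessity, let $t>\inf\Psi$. Theorem 3.8 applies to $J_r^{-1}\{\Psi\le t\}$, so $\{\Psi\le t\}$ is a ball about $0$ or all of $E^*$. Hence $\|f_1\|\le\|f_2\|$ implies $\Psi(f_1)\le t$ for every $t>\Psi(f_2)$. $\square$

Obstacle sets may have empty interior. They can be treated directly by Lemma 3.3.

**Proposition 5.3.** *Let $C\subset E$ be closed with $J_rC$ convex. Suppose that there are $u_0\in E$ and a positive continuous function $\rho$ on $\Omega$ such that $u_0+h\in C$ whenever $h\in\mathcal L(\Omega)$ and $|h|\le\rho$. Then $C=E$. In particular, no nonempty proper set of the form $\{u\in E:u\ge\psi\text{ a.e.}\}$ is doubly convex.*

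*Proof.* If $C\ne E$, there are $V\in E\setminus\{0\}$ and $c\in\mathbb R$ with $\langle V,\cdot\rangle\le c$ on $J_rC$. Choose an open set $U$ with compact closure in $\Omega$, and a bounded field $\sigma$ on $U$ with $\int\sigma\cdot\nabla V>0$.

The sequence $h_k$ of Lemma 3.3 is bounded in $E$, and $\langle V,Ah_k\rangle$ has a positive limit. Hence $\langle V,J_rh_k\rangle\ge2\gamma$ for some $\gamma>0$ and all large $k$. By uniform continuity of $J_r$ on bounded sets, $\langle V,J_r(h_k+u_0/t)\rangle\ge\gamma$ for all large $t$ and $k$. For fixed $t$, we have $u_0+th_k\in C$ once $k$ is large. Thus $c\ge\gamma t^{r-1}$ for all large $t$, which is impossible.

For the last assertion, take $\rho(x)=\operatorname{dist}(x,\partial\Omega)$ and $u_0=u_1+\rho$, where $u_1\in E$ satisfies $u_1\ge\psi$. $\square$

Finally we turn to $L_p$, where the answer is different. Call a set $C$ of functions *hereditary* if $mx\in C$ whenever $x\in C$ and $m$ is measurable with $0\le m\le1$.

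**Theorem 5.4.** *Let $1<p<\infty$, $p\ne2$, and let $C\subset L_p(0,1)$ be closed with nonempty interior.*

(a) *If $C$ and $J_rC$ are convex for some $r>1$, then both are hereditary neighbourhoods of $0$.*

(b) *For $p>2$, the sets $C$ and $J_pC$ are both convex if and only if $J_pC$ is convex and hereditary. For $p<2$, they are both convex if and only if $C$ is convex and hereditary.*

*Proof.* Interchanging the space and its dual, we may assume $p>2$.

(a) By Lemma 3.2, $C$ and $J_rC$ are neighbourhoods of $0$. Their Minkowski functionals $N$ and $P$ are Lipschitz and satisfy $N^{r-1}=P\circ J_r$. Let $x\ne0$ and $xh=0$ a.e. Then $J_r(x+th)=J_rx+O(|t|^{p-1})$ as $t\to0$. If $N(x)>0$, the convex function $t\mapsto N(x+th)$ therefore has derivative zero, and hence a minimum, at $0$. It also has a minimum there if $N(x)=0$. Furthermore,
$$
P\big(j(x)+j(t)j(h)\big)=\|x+th\|_p^{p-r}N(x+th)^{r-1}\ge P(j(x))-O(|t|^p).
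$$
Since $|t|^p=o(|j(t)|)$, the convex function $s\mapsto P(j(x)+sj(h))$ has a minimum at $0$ as well. Thus both sets are invariant under multiplication by indicator functions. Convexity, closedness and the formula $m=\int_0^11_{\{m>t\}}\,dt$ show that both are hereditary.

(b) Necessity follows from (a). Conversely, let $D=J_pC$ be convex and hereditary, with polar $D^\circ=\{V\in L_p:\int Vy\le1\ \forall y\in D\}$. The bipolar theorem and the hereditary property give
$$
D=\Big\{y:\int(Vy)_+\le1\ \ \forall V\in D^\circ\Big\}.
$$
Therefore
$$
C=\Big\{x:\int\big(V_+x_+^{p-1}+V_-x_-^{p-1}\big)\le1\ \ \forall V\in D^\circ\Big\},
$$
which is convex because $p>2$. $\square$

**Remark 2.** These results relate to earlier work as follows.

1. In the Sobolev spaces of Theorem 3.8, the only proper sets with interior that satisfy the standing hypothesis of [3] are the dilates of the unit ball. Translated balls, half-spaces and, by Proposition 5.3, one-sided obstacle constraints are excluded. A method for (1.1) intended for these constraints must do without convexity of $JC$.
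2. The results of [1] and [8] relate double convexity of subspaces and cones to nonexpansive retractions. Theorem 3.8 gives an explicit list, among sets with interior in these Sobolev spaces, without assuming symmetry, boundedness or convexity of $C$.
3. The rigidity does not come from the scalar nonlinearity alone. By Theorem 5.4, every weighted ball $\{x:\int w|x|^p\le1\}$, with $w$ bounded and nonnegative, has convex image under $J_p$ in $L_p(0,1)$. In $E$, the level set geometry used in Lemmas 3.6 and 3.7 removes this freedom.

**Remark 3.** Double convexity depends on the norm. Theorem 3.8 makes no assertion about other equivalent norms on $W_0^{1,p}$, Sobolev spaces of higher order, or the case $n=1$. Nor does it classify the doubly convex sets with empty interior.
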